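# Minimax Risk of Bézier Simplex Fitting with Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Bézier simplex fitting describes the Pareto front of an $M$-objective problem by a polynomial map of degree $D$ on a simplex. Tanaka, Sannai, Kobayashi and Hamada computed the asymptotic risks of two fitting methods. We determine the smallest risk that any method can have when there are many objectives, with adaptive sampling allowed. For every $D$, the minimax risk constant converges as $M\to\infty$ to the value of an explicit extremal problem for univariate polynomials, and never exceeds that value. The value grows like $\gamma^{D+o(D)}$ for an explicit $\gamma\approx8.80$, and this growth rate holds exactly when $M/D\to\infty$. The matching method uses sample means on simplex lattices as control points and extrapolates in the lattice order. If sampling is confined to the faces used by the inductive skeleton fitting, the best constant has a closed form whose growth rate is about $22.52$. Thus the loss of the inductive skeleton fitting is exponential in the degree, whatever subsample ratio or estimator is used on those faces.

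## 1 Introduction

Let $f_1,\dots,f_M$ be real functions on a common domain, to be minimized simultaneously. The points at which no objective can be lowered without raising another form the *Pareto set*, and their objective values form the *Pareto front*. For a *simplicial* problem, both are homeomorphic to an $(M-1)$-simplex whose faces correspond to subproblems with fewer objectives. Kobayashi et al. [9] proposed to fit them by a Bézier simplex.

Tanaka et al. [15] analyzed two methods for fitting a Bézier simplex of degree $D$ in $\mathbb R^L$ to $N$ observations with noise variance $\sigma^2$. The *all-at-once fitting* samples the simplex uniformly and has asymptotic risk $\binom{M+D-1}{D}\sigma^2L/N$. The *inductive skeleton fitting* samples and fits the faces in order of dimension. They optimized its subsample ratio and compared the two methods for $D=2,3$ and $M\le8$. They did not ask how much better another method could be.

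In the theory of mixture experiments, begun by Scheffé [14], this risk is called the I- or V-criterion. Atwood [1] reduced design problems for multilinear regression on the simplex to the centroids of faces. Draper, Heiligers and Pukelsheim [6] showed that centroid designs form a complete class for the quadratic model. Liu and Neudecker [10] studied V-optimal allocation on centroids, and Goos, Jones and Syafitri [8] gave I-optimal designs for quadratic and special cubic models. Recent applications to data mixing treat degrees one and two [2, 11]. We know of no earlier determination of the optimal constant for the full model of arbitrary degree as $M\to\infty$, or of its growth in the degree.

This paper makes four contributions.

- We prove a lower bound for all adaptive sampling rules and all estimators, which is exact for every degree as $M\to\infty$ (Theorem 1).
- We construct a non-adaptive unbiased method that meets the limiting bound for every $M$ (Section 3.1).
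- We find the exponential growth rate of the optimal constant, and the precise range of $M$ in which it applies (Theorem 2).
- We show that every method confined to the faces used by the inductive skeleton fitting is exponentially suboptimal (Corollary 4).

Section 2 sets up the problem. Section 3 states the results and constructs the method, and Section 4 evaluates the formulas in low degree. Section 5 concludes. The remaining proofs are in Appendices A and B.

## 2 Problem definition

Let $M\ge2$ and $D\ge1$, and let $\Delta^{M-1}=\{t\in\mathbb R^M: t_i\ge0,\ \sum_it_i=1\}$. Inner products and norms of functions refer to the uniform probability measure on $\Delta^{M-1}$. We write $x^{\underline j}$ and $x^{\overline j}$ for falling and rising factorials.

### 2.1 Bézier simplices and fitting schemes

Put $\mathbb N_k^M=\{d\in\mathbb Z_{\ge0}^M:\sum_id_i=k\}$, and $B_d(t)=\binom kd t^d$ for $d\in\mathbb N_k^M$. A *Bézier simplex of degree $D$* is a map $b=\sum_{d\in\mathbb N_D^M}B_d\,p_d$ with control points $p_d\in\mathbb R^L$. Equivalently, each coordinate of $b$ belongs to the space $P_D$ of polynomial functions of degree at most $D$ on $\Delta^{M-1}$.

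For $D\le K\le\infty$, a *$K$-scheme* chooses $t_1,\dots,t_N\in\Delta^{M-1}$, each with at most $K$ non-zero coordinates. It observes $x_n=b(t_n)+\varepsilon_n$, with independent noise $\varepsilon_n\sim N(0,\sigma^2I)$, and returns an estimate $\hat b$. Each choice may be random and may depend on the earlier observations. In optimization terms, a $K$-scheme solves only subproblems with at most $K$ objectives.

An index $d\in\mathbb N_D^M$ has at most $D$ non-zero entries. The inductive skeleton fitting therefore uses no face with more than $D$ vertices, and is a $D$-scheme.

### 2.2 The minimax $\ell_2$-risk

As in [15], the risk is $R_N=\mathbb E\|\hat b-b\|^2$. We study the constant
$$
\mathcal R_K(M,D)=\limsup_{N\to\infty}\ \frac{N}{\sigma^2L}\ \inf_{K\text{-schemes}}\ \sup_b R_N ,
$$
where $b$ ranges over all Bézier simplices of degree $D$. None of our bounds depends on $\sigma$ or $L$, and the lower bounds hold for each finite $N$.

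## 3 Minimax risk of Bézier simplex fitting

Put $\omega_j(k)=j!\,k^{\underline j}/k^{2j}$. Call a tuple $(q_0,\dots,q_D)$ of real univariate polynomials *$K$-feasible* if
$$
\deg q_j\le D-\max(j,1),\qquad \sum_{j=0}^D\omega_j(k)\,q_j(1/k)^2\le1\quad\text{for all integers }1\le k\le K. \tag{1}
$$
Define
$$
\rho_{D,K}=\max\Big\{\Big(\sum_{j=0}^Dq_j(0)\Big)^2:\ (q_j)\text{ is $K$-feasible}\Big\}.
$$
The polynomial $q_j$ is determined by its values at $1/k$ for $\max(j,1)\le k\le D$. Hence the feasible sets are compact, and $\rho_{D,K}$ decreases to $\rho_{D,\infty}$ as $K\to\infty$.

**Theorem 1.** For all $D\ge1$ and $D\le K\le\infty$,
$$
\sup_M\mathcal R_K(M,D)=\lim_{M\to\infty}\mathcal R_K(M,D)=\rho_{D,K}.
$$

**Theorem 2.** Let $\tau_*\approx0.7309$ be the unique root in $(0,1)$ of
$$
-\log(1-\tau)=\frac{2\tau(1+\tau)}{1+2\tau-\tau^2}, \tag{2}
$$
and put
$$
\gamma=\frac{1+\tau_*}{\tau_*(1-\tau_*)}\approx8.80 .
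$$
Then $\rho_{D,\infty}^{1/D}\to\gamma$ as $D\to\infty$. Moreover, a sequence $M_D$ satisfies $\mathcal R_\infty(M_D,D)^{1/D}\to\gamma$ if and only if $M_D/D\to\infty$.

We prove the upper bound of Theorem 1 here. Its lower bound is in Appendix A, and Theorem 2 is proved in Appendix B.

### 3.1 Extrapolated lattice fitting

Let $V_j$ be the orthogonal complement of $P_{j-1}$ in $P_j$, with $V_0=P_0$. Its dimension is $(M-1)^{\overline j}/j!$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, applied coordinatewise.

**Samples and control points.** Fix a finite $K\ge D$. For each $k\le K$, divide $N_k$ fresh observations equally among the points $d/k$, $d\in\mathbb N_k^M$. Use the sample means $\bar x_d$ as control points of the Bézier simplex
$$
\hat b_k=\sum_{d\in\mathbb N_k^M}B_d\,\bar x_d .
$$
Call weights $\lambda_{jk}$, for $0\le j\le D$ and $\max(j,1)\le k\le K$, *admissible* if for each $j$
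$$
\sum_k\lambda_{jk}\frac{k^{\underline j}}{k^j}\,q(1/k)=q(0)\qquad\text{whenever }\deg q\le D-\max(j,1). \tag{3}
$$
The estimate is $\hat b=\sum_{j,k}\lambda_{jk}\Pi_j\hat b_k$. This is a $K$-scheme, and its output has degree at most $D$.

Cancelling bias by combining Bernstein polynomials of different orders is an idea of Butzer [3]. Here the combination may differ between the spaces $V_j$.

**Proposition 3.** With admissible weights, $\hat b$ is unbiased and $R_N=\sigma^2L\sum_kw_k/N_k$, where
$$
w_k=\sum_j\binom kj\eta_{jk}\lambda_{jk}^2,\qquad \eta_{jk}=\frac{(M-1)^{\overline j}}{(M+k)^{\overline j}}\le1 .
$$

*Proof.* The mean of $\hat b_k$ is $b_k(t)=\mathbb E\,b(d/k)$, where $d$ is multinomial with parameters $k$ and $t$. Its factorial moments are $\mathbb E\prod_id_i^{\underline{\alpha_i}}=k^{\underline{|\alpha|}}t^\alpha$. Expanding powers in falling factorials shows that $b_k$ is a polynomial in $1/k$ of degree at most $D-1$, with constant term $b$.

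Since $b_k$ has degree at most $k$ in $t$, we have $\Pi_jb_k=0$ for $1\le k<j$. Thus
$$
\Pi_jb_k=\frac{k^{\underline j}}{k^j}\,q(1/k)
$$
for a vector-valued polynomial $q$ with $\deg q\le D-\max(j,1)$ and $q(0)=\Pi_jb$. By (3), $\hat b$ is unbiased.

For the variance we use the Bernstein–Durrmeyer operator $T_kf=|\mathbb N_k^M|\sum_d\langle f,B_d\rangle B_d$. Its spectrum is known [4], and we recall the computation. The function $|\mathbb N_k^M|B_d$ is the Dirichlet density with parameters $d_i+1$. So for $|\alpha|=j$,
$$
T_kt^\alpha=\frac{\mathbb E\prod_i(d_i+1)^{\overline{\alpha_i}}}{(M+k)^{\overline j}}\equiv\frac{k^{\underline j}}{(M+k)^{\overline j}}\,t^\alpha\pmod{P_{j-1}}.
$$
As $T_k$ is self-adjoint, it acts on $V_j$ by this scalar. Therefore
$$
\mathbb E\|\Pi_j(\hat b_k-b_k)\|^2=\frac{\sigma^2L}{N_k}|\mathbb N_k^M|\sum_d\|\Pi_jB_d\|^2=\frac{\sigma^2L}{N_k}\operatorname{tr}(\Pi_jT_k)=\frac{\sigma^2L}{N_k}\binom kj\eta_{jk}.
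$$
The errors are independent for different $k$ and orthogonal for different $j$, which gives the formula. ∎

### 3.2 Optimal weights

Take $N_k$ proportional to $\sqrt{w_k}$, up to rounding, and omit the orders with $w_k=0$. Proposition 3 gives
$$
\mathcal R_K(M,D)^{1/2}\le\sum_k\Big(\sum_j\binom kj\eta_{jk}\lambda_{jk}^2\Big)^{1/2}. \tag{4}
$$

We choose the weights by a duality of the kind standard in optimal design [12]. The map $(q_j)\mapsto(\sqrt{\omega_j(k)}\,q_j(1/k))_{j,k}$ embeds the polynomial tuples into arrays $(y_{jk})$ with norm $\max_k(\sum_jy_{jk}^2)^{1/2}$. On its image, the functional $\sum_jq_j(0)$ has norm $\sqrt{\rho_{D,K}}$. The Hahn–Banach theorem gives numbers $\nu_{jk}$ with
$$
\sum_jq_j(0)=\sum_{j,k}\nu_{jk}\sqrt{\omega_j(k)}\,q_j(1/k),\qquad \sum_k\Big(\sum_j\nu_{jk}^2\Big)^{1/2}=\sqrt{\rho_{D,K}} .
$$
The weights $\lambda_{jk}=\binom kj^{-1/2}\nu_{jk}$ are then admissible, and
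$$
\sum_k\Big(\sum_j\binom kj\lambda_{jk}^2\Big)^{1/2}=\sqrt{\rho_{D,K}} . \tag{5}
$$
Since $\eta_{jk}\le1$, we obtain $\mathcal R_K(M,D)\le\rho_{D,K}$ for every $M$. Letting $K\to\infty$ covers $K=\infty$.

### 3.3 Skeleton sampling vs unrestricted sampling

**Corollary 4.** For every $D$,
$$
\rho_{D,D}=\Big(\sum_{k=1}^D\frac{2^{k/2}\,k^D}{k!\,(D-k)!}\Big)^2 .
$$
Consequently,
$$
\lim_{D\to\infty}\rho_{D,D}^{1/D}=\max_{0<y<1}e^2\,2^y\Big(\frac y{1-y}\Big)^{2(1-y)}\approx22.52 .
$$

*Proof.* For $K=D$, condition (3) determines the weights uniquely. The Lagrange weights
$$
\lambda_{jk}=\prod_{1\le l\le D,\ l\ne k}\frac k{k-l}=\frac{(-1)^{D-k}k^D}{k!\,(D-k)!}
$$
extrapolate every polynomial in $1/k$ of degree below $D$ to $0$, so they satisfy (3). Substitute them in (5) and use $\sum_j\binom kj=2^k$. The limit follows from Stirling's formula with $k=yD$. ∎

Thus, as $M\to\infty$, every $D$-scheme loses a factor of at least $\rho_{D,D}/\rho_{D,\infty}$, which exceeds $2.55^D$ for large $D$. An efficient method must sample faces whose interiors carry no control point of the target.

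## 4 Numerical examples

We evaluate the square of the right side of (4) with simple weights that do not depend on $j$ or $M$.

- For $D=2$, we use orders $k=1,3$ with weights $-\frac12,\frac32$.
- For $D=3$, we use orders $k=1,2,5$ with weights $\frac14,-\frac43,\frac{25}{12}$.

The table lists asymptotic values of $NR_N/(\sigma^2L)$, obtained from formulas rather than simulation. The inductive skeleton entries for $M=4,8$ are from [15]. Their limiting lower bounds come from Theorem 1 and Corollary 4.

| $D$ | $M$ | All-at-once | Inductive skeleton | Extrapolated lattice |
|---|---|---|---|---|
| 2 | 4 | 10 | 8.67 | 10.24 |
| 2 | 8 | 36 | 20.68 | 13.94 |
| 2 | $\to\infty$ | $\infty$ | $\ge29.31$ | 21.86 |
| 3 | 4 | 20 | 23.88 | 46.28 |
| 3 | 8 | 120 | 146.21 | 76.08 |
| 3 | $\to\infty$ | $\infty$ | $\ge459.4$ | 186.14 |

These fixed weights lose at $M=4$. At $M=8$ they improve on both earlier methods by more than 30%.

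For $D=2$ they are almost exactly optimal in the limit. Take $q_2=9/(2\sqrt7)$, and linear $q_0,q_1$ with $q_0(1)=q_1(1)=-1/\sqrt2$, $q_0(\frac13)=1/\sqrt7$ and $q_1(\frac13)=3/\sqrt7$. The sum in (1) is a cubic in $1/k$ with positive leading coefficient, equal to $1$ at $1$, $\frac13$ and $0.2489\ldots$. It exceeds $1$ only for $k=4$, where it is below $1.0002$. Rescaling gives
$$
21.858\le\rho_{2,\infty}\le\tfrac14(\sqrt2+3\sqrt7)^2<21.863 .
$$

## 5 Conclusion

With many objectives, the best possible asymptotic risk of Bézier simplex fitting is $\rho_{D,\infty}\sigma^2L/N$. The growth in $M$ seen in the all-at-once fitting can be removed entirely. The factor $\gamma^{D+o(D)}$ cannot be removed, even by adaptive sampling, and reaching it requires subproblems with more than $D$ objectives.

Two questions remain. When $M/D$ stays bounded, we prove that the growth rate is strictly below $\gamma$ but do not determine it. Also, our upper bound takes $N\to\infty$ first, and the method visits every point of its lattices. The smallest $N$ at which the optimal constant can be approached is not determined here.

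## A Proof of the lower bound in Theorem 1

### A.1 A bound for adaptive schemes

**Lemma A.1.** Let $(\phi_a)$ be an orthonormal family in $P_D$. Let $f_a\in P_D$ satisfy $\sum_af_a(t)^2\le1$ at every $t\in\Delta^{M-1}$ with at most $K$ non-zero coordinates. Then every $K$-scheme satisfies
$$
\sup_bR_N\ge\frac{\sigma^2L}N\Big(\sum_a\langle f_a,\phi_a\rangle\Big)^2 .
$$

*Proof.* Identify $P_D$ with a Euclidean space through an orthonormal basis, whose vector of values at $t$ is $z(t)$. Give the $L$ coordinates of $b$ independent $N(0,\sigma^2\epsilon^{-1}I)$ priors.

The sampling rule contributes a factor to the likelihood that does not involve $b$. So each posterior is Gaussian with covariance $\sigma^2J^{-1}$, where $J=\epsilon I+\sum_nz(t_n)z(t_n)^\top$. The Bayes risk is therefore at least $\sigma^2L\,\mathbb E\operatorname{tr}J^{-1}$. By Cauchy–Schwarz,
$$
\Big(\sum_a\langle f_a,\phi_a\rangle\Big)^2\le\sum_af_a^\top Jf_a\cdot\sum_a\phi_a^\top J^{-1}\phi_a\le\Big(N+\epsilon\sum_a\|f_a\|^2\Big)\operatorname{tr}J^{-1}.
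$$
Let $\epsilon\to0$. ∎

### A.2 Lifting a feasible tuple to the simplex

Let $(q_j)$ be $K$-feasible, and put $\pi_{jm}(x)=\prod_{l=0}^{m-1}(1-(j+l)x)$. This polynomial has degree $m$ if $j\ge1$, and degree $\max(m-1,0)$ if $j=0$. We can therefore write
$$
q_j=\sum_{m=0}^{D-j}\alpha_{jm}\pi_{jm},\qquad\text{so that}\qquad q_j(0)=\sum_m\alpha_{jm}.
$$
Let $e_m$ be the elementary symmetric polynomial of degree $m$, and put $t_S=\prod_{i\in S}t_i$. For $|S|=j\le D$, define
$$
F_S(t)=j!\,t_S\sum_m\alpha_{jm}\,m!\,e_m\big((t_i)_{i\notin S}\big)\in P_D .
$$
The next lemma is a version of Atwood's reduction to centroids [1].

**Lemma A.2.** For every $M$, we have $\sum_SF_S(t)^2\le1$ at every $t\in\Delta^{M-1}$ with at most $K$ non-zero coordinates.

*Proof.* At the centroid of a face with $k$ vertices, $F_S=j!\,k^{-j}q_j(1/k)$ if $S$ lies in the face, and $F_S=0$ otherwise. The sum of squares there is the sum in (1). It remains to show that some centroid is a maximizer.

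Take a maximizer with the smallest support. Suppose that two of its positive coordinates differ, say $t_1\ne t_2$. With the other coordinates fixed, the vector $F=(F_S)$ has the form
$$
F=A+(t_1+t_2)B+t_1t_2\,C+(t_1-t_2)E .
$$
Exchanging $t_1$ and $t_2$ permutes the entries of $F$. This permutation fixes $A,B,C$ and negates $E$, so $E$ is orthogonal to the other three. Keep $w=t_1+t_2$ fixed and put $p=t_1t_2\in[0,w^2/4]$. Then
$$
|F|^2=|A+wB+pC|^2+(w^2-4p)|E|^2 .
$$
This is convex in $p$ and has an interior maximum, so it is constant. Taking $p=0$ gives a maximizer with smaller support, a contradiction. ∎

### A.3 The bound for finite $M$

For $M\ge2D$, put
$$
h_j=\binom Mj-\binom M{j-1},\qquad A_j=\frac{j!\,h_j}{(M^{\overline{2j}})^{1/2}},\qquad \xi_{ji}=\frac{(M-2j)^{\underline i}}{(M+2j)^{\overline i}},
$$
$$
\psi_j(X)=\sum_m\alpha_{jm}\sum_{i=0}^m\binom miX^i(1-X)^{m-i}\xi_{ji}.
$$

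**Proposition A.3.** For $X=1$, every $K$-scheme satisfies
$$
\sup_bR_N\ge\frac{\sigma^2L}N\Big(\sum_{j=0}^DA_jX^j\psi_j(X)\Big)^2 .
$$
If $K=\infty$, the same holds for every $X\in[0,1]$.

*Proof.* For $S\subseteq\{1,\dots,M\}$ with $|S|=j\le D$, put
$$
F_S^X(t)=j!\,X^jt_S\sum_m\alpha_{jm}\sum_i\binom miX^i(1-X)^{m-i}\,i!\,e_i\big((t_l)_{l\notin S}\big).
$$
For $X=1$ this is $F_S$. In general it is the limit, as $n\to\infty$, of $F_S$ in $M+n$ variables at the point $(Xt,\frac{1-X}n,\dots,\frac{1-X}n)$. In both cases of the proposition, Lemma A.2 gives $\sum_S(F_S^X)^2\le1$ at all allowed points.

We test against harmonic multilinear polynomials, as in [7]. Let $U$ map functions on $j$-sets to functions on $(j+1)$-sets by $(Ua)_T=\sum_{l\in T}a_{T\setminus\{l\}}$. For each $j\le D$, a dimension count gives $h_j$ orthonormal vectors $a=(a_S)_{|S|=j}$ with $U^*a=0$. For these vectors put
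$$
\phi_a=(M^{\overline{2j}})^{1/2}\sum_Sa_St_S,\qquad f_a=\sum_Sa_SF_S^X .
$$
Bessel's inequality gives $\sum_af_a^2\le1$.

Let $y_1,\dots,y_M$ be independent standard exponential variables. The vector $y/\sum_ly_l$ is uniform on the simplex and independent of $\sum_ly_l$. Hence $\mathbb Eg(y)=M^{\overline i}\,\mathbb Eg(t)$ for every homogeneous polynomial $g$ of degree $i$.

The condition $U^*a=0$ says that $\sum_l\partial_l$ annihilates $\sum_Sa_Sy_S$. Thus $\sum_Sa_Sy_S=\sum_Sa_S(y-1)_S$. The products $(y-1)_S$ are orthonormal, so the $\phi_a$ are orthonormal.

Next, $\mathbb E\,y_T(y-1)_S$ is $1$ if $S\subseteq T$ and $0$ otherwise. Consequently,
$$
\mathbb E\Big[\sum_Sa_Sy_S\,e_i\big((y_l)_{l\notin S}\big)\cdot\sum_Sa_Sy_S\Big]=\sum_{|T|=j+i}\Big(\sum_{S\subseteq T}a_S\Big)^2=\frac{|U^ia|^2}{i!^2}=\binom{M-2j}i .
$$
For the last equality, note that $U^*U-UU^*=M-2l$ on functions of $l$-sets. By induction, $U^*U^ia=i(M-2j-i+1)U^{i-1}a$.

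The polynomial inside the expectation has degree $2j+i$. Dividing by $M^{\overline{2j+i}}$ and summing gives
$$
\langle f_a,\phi_a\rangle=j!\,(M^{\overline{2j}})^{-1/2}X^j\psi_j(X).
$$
Now apply Lemma A.1. ∎

For fixed $D$ and $M\to\infty$, we have $A_j\to1$ and $\xi_{ji}\to1$, so $\psi_j(1)\to q_j(0)$. An optimal tuple therefore gives $\liminf_M\mathcal R_K(M,D)\ge\rho_{D,K}$. Together with Section 3.2, this proves Theorem 1. ∎

## B Proof of Theorem 2

Define
$$
v(j,n)=\max\{q(0)^2:\ \deg q\le n,\ \ \omega_j(k)q(1/k)^2\le1\text{ for all integers }k\ge1\}.
$$
Then
$$
\rho_{D,\infty}\le(D+1)^2\max_{0\le j\le D}v(j,D-j). \tag{6}
$$
Since $\omega_{j+1}\le\omega_j$, the function $v$ is non-decreasing in both arguments.

We estimate $v$ by the method of constrained equilibrium measures, due to Rakhmanov [13] and Dragnev and Saff [5]. Our measure is explicit, and we verify the required properties directly.

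### B.1 The equilibrium measure

Let $\theta_0$ be the positive root of $\theta=2(1-e^{-\theta})$. For $0<\theta<\theta_0$, put
$$
\tau=1-e^{-\theta},\quad r=\sqrt{2\tau/\theta-1}\in(0,1),\quad s=re^\theta,\quad \ell=\frac1{\theta-\tau},\quad c=\ell r,
$$
$$
\beta=c\Big(r+\frac1r-s-\frac1s\Big)=\ell\tau(1-rs).
$$
Substitution gives
$$
\theta\ell(1-r^2)=2,\quad \theta\ell(1+r^2)=2\ell\tau,\quad \beta=\ell\tau-c(s-r),\quad c(s-r-\theta r)=1-\beta, \tag{7}
$$
and
$$
\beta=\frac{e^\theta-1}\theta\cdot\frac{\sum_{m\ge2}(m-2)\theta^m/m!}{\sum_{m\ge2}(m-1)\theta^m/m!}.
$$
The second factor is the mean of the increasing function $(m-2)/(m-1)$ under weights proportional to $(m-1)\theta^m/m!$. It therefore increases with $\theta$, as does the first factor. Also $\beta\to0$ as $\theta\to0$, and $\beta\to1$ as $\theta\to\theta_0$. We may thus use $\beta\in(0,1)$ as the parameter. Since $\beta>0$, we have $r<s<1/r$.

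Put
$$
\kappa(z)=\ell(1+rz)(1+r/z)=\beta+\frac cs(1+sz)(1+s/z),\qquad \kappa_\pm=\kappa(\pm1).
$$
This maps the punctured unit disc conformally onto $\mathbb C\setminus[\kappa_-,\kappa_+]$, and $\kappa_-\ge\beta$. Finally, define
$$
\Phi(\beta)=\beta\log(cs/\beta)-2\log r .
$$

**Lemma B.1.** There is a measure $\mu$ of mass $1-\beta$, with density in $[0,1]$, that has the following properties.

1. If $s\le1$, its support is $[\kappa_-,\kappa_+]$. If $s>1$, its support is $[\beta,\kappa_+]$, and its density is $1$ on $[\beta,\kappa_-]$.
2. The continuous function on $[\beta,\infty)$
$$
W(\kappa)=\beta\log\beta-2\beta+(\kappa-2)\log\kappa-(\kappa-\beta)\log(\kappa-\beta)+2\int\log|\kappa-y|\,d\mu(y)
$$
satisfies $W\ge-\Phi(\beta)$ on the support of $\mu$, and $W\le-\Phi(\beta)$ on $[\kappa_-,\infty)$.

*Proof.* Let
$$
G(z)=\log\frac{1+sz}{1+rz}-\frac{\theta rz}{1+rz}=\int_r^s\Big(\frac{xz}{1+xz}-\frac{rz}{1+rz}\Big)\frac{dx}x .
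$$
This is analytic in the unit disc, except for the cut $[-1,-1/s]$ when $s>1$. The cut corresponds to $\kappa\in[\beta,\kappa_-]$, and $\operatorname{Im}G=\pi$ on its upper side. For $0<\varphi<\pi$,
$$
\operatorname{Im}G(e^{i\varphi})=\sin\varphi\int_r^s\Big(\frac1{x+x^{-1}+2\cos\varphi}-\frac1{r+r^{-1}+2\cos\varphi}\Big)\frac{dx}x .
$$
This is positive because $r<s<1/r$. By the first expression for $G$, it is less than $\arg(1+se^{i\varphi})<\pi$.

The upper half-disc maps to the lower half-plane. As a function of $\kappa$, $G$ has at most logarithmic singularities, and $G\sim(1-\beta)/\kappa$ at infinity by (7). Cauchy's formula now gives $G=\int(\kappa-y)^{-1}d\mu(y)$, where the density of $\mu$ is $1/\pi$ times the imaginary parts just computed. This proves the claims about the mass and density, and part 1.

Next,
$$
\int\log(\kappa-y)\,d\mu(y)=(\kappa-\beta)\log(1+sz)-(\kappa-2)\log(1+rz)-\theta cz+(1-\beta)\log\frac cz-c(s-r).
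$$
Indeed, by (7) both sides have derivative $G$ with respect to $\kappa$, and both equal $(1-\beta)\log\kappa+o(1)$ as $z\downarrow0$. On $|z|=1$ we have
$$
|1+sz|^2=\frac{s(\kappa-\beta)}c,\qquad |1+rz|^2=\frac\kappa\ell,\qquad 2c\operatorname{Re}z=\kappa-\ell(1+r^2).
$$
Take real parts and substitute in $W$. The terms linear in $\kappa$ cancel because $s\ell/c=e^\theta$. By (7), what remains is $W=-\Phi(\beta)$ on $[\kappa_-,\kappa_+]$.

For real $z$ with $\kappa(z)>\beta$, the first identity in (7) gives
$$
W'(\kappa)=\operatorname{Re}\big(G(z)-G(1/z)\big)=\log\Big|\frac{1+sz}{z+s}\Big|+\log\Big|\frac{z+r}{1+rz}\Big|-\frac{\theta c(z-z^{-1})}\kappa .
$$
If $s>1$ and $-1<z<-1/s$, all three terms are negative. Hence $W\ge-\Phi(\beta)$ on $[\beta,\kappa_-]$. If $0<z<1$, the integral form of $G$ gives
$$
W'=(z-z^{-1})\int_r^s\Big(\frac1{x+x^{-1}+z+z^{-1}}-\frac1{r+r^{-1}+z+z^{-1}}\Big)\frac{dx}x<0 .
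$$
Hence $W\le-\Phi(\beta)$ on $[\kappa_+,\infty)$. ∎

### B.2 Discretization

**Lemma B.2.** Fix a rational $\beta\in(0,1)$. Let $D\to\infty$ with $j=\beta D$ an integer, and put $n=D-j$.

1. We have $v(j,n)\le e^{D\Phi(\beta)+o(D)}$.
2. If $s>1$, there is a polynomial $q(x)=\prod_{i=0}^{n-1}(1-k_ix)$, with $j\le k_i\le\kappa_+D$, such that $\sup_k\omega_j(k)q(1/k)^2\le e^{-D\Phi(\beta)+o(D)}$.

*Proof.* For $0\le i\le n$, choose $y_i$ in the support of $\mu$ with $\mu([0,y_i])=i/D$, and put $k_i=\lfloor Dy_i\rfloor$. The density is at most $1$, so the $k_i$ are distinct integers in $[j,\kappa_+D]$. The measures $D^{-1}\sum_i\delta_{k_i/D}$ converge weakly to $\mu$.

We claim that, uniformly over integers $k\ge j$,
$$
\frac1D\log\Big[\omega_j(k)\prod_{i:\,k_i\ne k}(1-k_i/k)^2\Big]=W(k/D)+o(1). \tag{8}
$$
Put $\kappa=k/D$. Stirling's formula gives, uniformly in $k$,
$$
\frac1D\log\omega_j(k)=\beta\log\beta-2\beta+(\kappa-2\beta)\log\kappa-(\kappa-\beta)\log(\kappa-\beta)+o(1).
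$$
For the product, replace $\log|1-y/\kappa|$ by $\log(\max(|\kappa-y|,\epsilon)/\kappa)$. For fixed $\epsilon$ and all $\kappa\ge\beta$, these functions are uniformly bounded and uniformly Lipschitz on $[0,\kappa_+]$. Their normalized sums therefore converge to their $\mu$-integrals uniformly in $\kappa$.

The replacement changes the integral by at most $2\int_0^\epsilon\log(\epsilon/u)\,du=2\epsilon$. It changes the normalized sum over $k_i\ne k$ by at most the same amount, because the $k_i$ are distinct integers. Letting $\epsilon\to0$ proves (8). The same argument applies with the factor $i=n$ omitted.

For $\deg q\le n$, Lagrange interpolation gives
$$
q(0)=\sum_{l=0}^nq(1/k_l)\prod_{i\ne l}(1-k_i/k_l)^{-1}.
$$
Each $k_l/D$ is within $1/D$ of the support of $\mu$, where $W\ge-\Phi(\beta)$. So (8) proves part 1.

If $s>1$, every integer in $[j,\kappa_-D]$ is among $k_0,\dots,k_{n-1}$, so the polynomial in part 2 vanishes at its reciprocal. For $k>\kappa_-D$, either $q(1/k)=0$, or (8) applies with $W\le-\Phi(\beta)$. For $k<j$, we have $\omega_j(k)=0$. This proves part 2. ∎

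### B.3 Maximizing the exponent

**Lemma B.3.** Equation (2) has a unique root $\tau_*$ in $(0,1)$. At the corresponding parameter $\beta_*$, we have $s>1$ and $\Phi(\beta_*)=\log\gamma$. The function $\Phi$ increases strictly on $(0,\beta_*)$ and decreases strictly on $(\beta_*,1)$.

*Proof.* Put $u=r^2$ and $Q=cs/\beta$, so that $\Phi=\beta\log Q-\log u$. The definitions give
$$
Q=\frac u{\tau(1-\tau-u)},\quad \beta=\frac{\ell\tau(1-\tau-u)}{1-\tau},\quad \ell\tau=\frac{1+u}{1-u},\quad \frac{du}{d\tau}=\frac{(1+u)(1-2\tau-u)}{2\tau(1-\tau)} .
$$
It follows that
$$
\beta\,d\log Q-d\log u=\frac{2\,du}{1-u}+\frac{\ell(2\tau+u-1)}{1-\tau}\,d\tau=0 .
$$
Thus $d\Phi=\log Q\,d\beta$. Also, $u=2(1-e^{-\theta})/\theta-1$ is strictly decreasing in $\theta$, and hence so is $Q$.

The condition $Q=1$ reads $u=\tau(1-\tau)/(1+\tau)$, which is equation (2). Any root of (2) has $2\tau/\theta-1>0$, so it lies in our parameter range and is unique. The difference of the two sides of (2) changes sign between $0.73$ and $0.74$, so a root exists. There $\Phi=-\log u=\log\gamma$ and $s^2=\tau_*/(1-\tau_*^2)>1$. ∎

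### B.4 The upper bounds

Fix an integer $m$ and put $g=\lceil D/m\rceil$. Round $j$ and $D-j$ up to positive multiples $j'$ and $n'$ of $g$. Then $j'+n'\le D+2g$, and $j'/(j'+n')$ belongs to a finite set depending only on $m$. Monotonicity of $v$ and Lemmas B.2 and B.3 give
$$
v(j,D-j)\le\gamma^{(1+2/m)D+o(D)}
$$
uniformly in $j$. Letting $m\to\infty$ and using (6), we obtain
$$
\max_jv(j,D-j)\le\gamma^{D+o(D)},\qquad \mathcal R_\infty(M,D)\le\rho_{D,\infty}\le\gamma^{D+o(D)}. \tag{9}
$$

Now suppose that $M\le CD$ for a constant $C$. Apply the duality of Section 3.2 to each $j$ separately, with $K$ large. It gives admissible weights with $\sum_k\binom kj^{1/2}|\lambda_{jk}|\le2v(j,D-j)^{1/2}$. For $k\ge j$, we have $\eta_{jk}\le(1+j/(M+D))^{-j}$. By (4),
$$
\mathcal R_\infty(M,D)\le4(D+1)^2\max_j\Big(1+\frac j{(C+1)D}\Big)^{-j}v(j,D-j).
$$
Fix $m$ so large that $(1+1/m)\,\Phi(1/(m+1))<\log\gamma$, which is possible by Lemma B.3.

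- For $j\le D/m$, use $v(j,D-j)\le v(g,mg)$ and Lemma B.2.
- For $j>D/m$, use (9). The factor in front of $v$ is then exponentially small in $D$.

In both cases the growth rate is strictly below $\gamma$. Thus $\limsup\mathcal R_\infty(M,D)^{1/D}<\gamma$ along any sequence with $M/D$ bounded. This proves the "only if" assertion.

### B.5 The lower bound

Suppose that $M/D\to\infty$. Fix a rational $\beta$ close enough to $\beta_*$ that $s>1$. The minimax risk is non-decreasing in $D$. After lowering $D$ by a bounded amount, we may therefore assume that $j=\beta D$ is an integer.

Take $q$ from Lemma B.2 and write $q=\sum_m\alpha_m\pi_{jm}$. Apply Proposition A.3 to the tuple whose $j$th entry is $q$, rescaled to be feasible, and whose other entries vanish. Since $M/D\to\infty$, we have $A_j=e^{-o(D)}$. Hence
$$
\mathcal R_\infty(M,D)\ge e^{D\Phi(\beta)-o(D)}\max_{0\le X\le1}X^{2j}\psi(X)^2, \tag{10}
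$$
where, after expanding in powers of $X$,
$$
\psi(X)=\sum_{p=0}^{D-j}X^p\,\delta_p\sum_m\alpha_m\binom mp .
$$
Here $\delta_p$ is the $p$th forward difference of $i\mapsto\xi_{ji}$ at $0$. In particular, $\psi(0)=q(0)=1$.

We bound the coefficients of $\psi$. The identity
$$
(1-kx)\pi_{jm}=\frac k{j+m}\pi_{j,m+1}+\Big(1-\frac k{j+m}\Big)\pi_{jm}
$$
shows that $\sum_m|\alpha_m|\le(1+2\kappa_+/\beta)^D$. Taking $p$th differences in $(M+2j+i)\xi_{j,i+1}=(M-2j-i)\xi_{ji}$ gives
$$
(M+2j+p)\,\delta_{p+1}=-(4j+3p)\,\delta_p-2p\,\delta_{p-1},\qquad \delta_0=1 .
$$
Put $\zeta=2\sqrt{D/M}$, which tends to $0$. For $p\le D-j$, the recurrence gives $|\delta_{p+1}|\le\zeta^2|\delta_p|+\frac12\zeta^2|\delta_{p-1}|$, with $\delta_{-1}=0$. Once $\zeta\le\frac12$, induction yields $|\delta_p|\le\zeta^p$. The coefficient of $X^p$ in $\psi$ thus has modulus at most $C_\beta^D\zeta^p$, where $C_\beta$ depends only on $\beta$.

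Fix $0<\epsilon<1$. The terms of $\psi$ with $p>\epsilon D$ contribute at most $2C_\beta^D\zeta^{\epsilon D}$ on $[0,1]$. This decays faster than any exponential in $D$.

The other terms form a polynomial of degree at most $\epsilon D$ with value $1$ at $0$. By the extremal property of Chebyshev polynomials, a polynomial of degree $p$ bounded in modulus by $1$ on $[1-\epsilon,1]$ has modulus at most $(4/\epsilon)^p$ at $0$. For large $D$, some $X\in[1-\epsilon,1]$ therefore satisfies
$$
X^j|\psi(X)|\ge\tfrac12(1-\epsilon)^D(\epsilon/4)^{\epsilon D}.
$$
Substitute this in (10). Let $D\to\infty$, then $\epsilon\to0$, and then $\beta\to\beta_*$. We obtain $\liminf\mathcal R_\infty(M,D)^{1/D}\ge\gamma$.

Together with (9), this proves the "if" assertion and the limit $\rho_{D,\infty}^{1/D}\to\gamma$. ∎
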